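\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\allowdisplaybreaks
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Value of Waiting in a\\ Quantum Entanglement Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much an entanglement switch can gain by postponing its measurements. We use the continuous-time model of Vardoyan, Guha, Nain and Towsley: $k$ links generate Bell pairs as Poisson processes, the switch stores up to $B$ qubits per link, each stored qubit decoheres at rate $\alpha$, and any $n$ users may be served together. For $n=2$, those authors computed the rate of the policy that measures as soon as it can, and argued that this rate is the capacity of the switch. We show that it need not be, and we find the exact worst-case gap. Wherever their formula is defined, no nonanticipating scheduling policy exceeds it by a factor of more than $5/4$, and this constant cannot be lowered. Moreover, for $n=2$, immediate measurement with two memories per link attains at least $4/5$ of the best rate achievable with unlimited memory. For general $n$, we prove two bounds that are independent of $n$, $k$ and the link rates. The gain is at most $2$ with finite buffers and no decoherence, and at most $37$ with one memory per link and arbitrary decoherence. Neither constant can be reduced below $1+1/e$.
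\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hared} entanglement lets distant parties agree on secret keys, teleport states and operate joint sensors. A simple way to supply it is to connect the parties to a central switch. The switch creates Bell pairs with each user separately and then joins $n$ of them by a Bell-state measurement ($n=2$) or a Greenberger-Horne-Zeilinger (GHZ) measurement ($n\geq3$). Its memories are small and short-lived, so the natural policy is to measure as soon as $n$ links hold a qubit. We call this the \emph{immediate policy}.

Vardoyan \emph{et al.} \cite{vardoyan} analyze this policy for a switch with $k$ users, any $n$ of whom are always willing to be served. Their aim is a benchmark that bounds the total rate under every workload. For $n=2$, they give a formula that allows unequal link rates, finite buffers and decoherence. They also argue that the policy is optimal, and state that the argument extends to heterogeneous links and to decoherence \cite[Sec.~VI]{vardoyan}.

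In this paper, we determine how far that benchmark can be exceeded. The optimality argument is sound when no qubit is lost. Once qubits can be lost, it may be better to keep two qubits from slow links than to pair them, because each can later rescue a qubit from a fast link. Let $C$ be the rate of the immediate policy and $C^*$ the best rate of a scheduling policy that does not see the future. Our contributions are the following.
\begin{itemize}
\item For $n=2$, the supremum of $C^*/C$ is exactly $5/4$. It is taken over all numbers of users, link rates, buffer sizes and decoherence rates for which the formula of \cite{vardoyan} is defined. The formula therefore becomes a valid benchmark when multiplied by $5/4$, and no smaller constant suffices.
\item For $n=2$, optimal scheduling and unlimited memory \emph{together} improve on the immediate policy with two memories per link by at most $5/4$. This is also sharp.
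\item For every $n$, we have $C^*\leq2C$ if buffers are finite and there is no decoherence, and $C^*\leq37C$ if each link has one memory. Examples in both settings give a gain arbitrarily close to $1+1/e$ as $n$ grows.
\end{itemize}
One might expect the gain to grow with $n$, since a single premature measurement can waste $n$ scarce qubits. The last item shows that in these two settings it stays bounded. We leave open the case that combines $n\geq3$, several memories per link and decoherence.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} defines the model. We treat $n=2$ in Section~\ref{sec:bip} and general $n$ in Section~\ref{sec:npart}. Section~\ref{sec:num} evaluates the extremal examples and Section~\ref{sec:concl} concludes. The proofs for general $n$ are in the appendices.

\section{Background}\label{sec:background}
In \cite{nain}, Nain \emph{et al.} prove that the immediate policy is stable exactly when $k>n$, for identical links with perfect and unlimited memory. Every qubit is then used, so waiting cannot help. In \cite{region}, Vardoyan \emph{et al.} study policies that do hold qubits back, in order to trade bipartite against tripartite service on identical links. In \cite{srikant}, Srikant gives polynomial-time algorithms that stabilize a fraction of the capacity region of a switch with finite, decohering memories. Our question differs in that it concerns the worst-case loss of one fixed policy over all link rates.

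The switch is also a dynamic matching market, and the value of waiting in such markets is studied by Akbarpour \emph{et al.} \cite{akbarpour}. For $n=2$, unlimited buffers and positive decoherence rate, our model is a special case of matching with abandonment, introduced by Collina \emph{et al.} \cite{collina} and by Aouad and Sar{\i}ta\c{c} \cite{aouad}. In \cite{arnosti}, Arnosti \emph{et al.} obtain one half of the omniscient optimum in that setting, for arbitrary rewards. This also improved the best general guarantee against the optimal online policy. For the switch, we obtain the sharp fraction $4/5$ against the online optimum, and we allow finite buffers. For general $n$ and one memory per link, the usual argument for maximal set packings gives only $C^*\leq nC$. We know of no earlier bound for this model that is independent of $n$.

We borrow two tools. Our constraint (\ref{eq:pair}) is of the kind used in the linear program of \cite{aouad}, with an added term for overflow. Our bound for one memory per link uses the inequality of van den Berg and Kesten \cite{bk}. In addition, our counterexamples gain by forbidding some pairings. Cadas \emph{et al.} \cite{cadas} observed a similar effect for mean queue lengths in a matching model without losses.

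\section{Model and Objectives}\label{sec:model}
We follow the continuous-time model of \cite{vardoyan}. Fix $2\leq n\leq k$. Link $l$ delivers qubits to the switch according to a Poisson process of rate $\mu_l>0$, independently of the other links. Each qubit is half of a Bell pair shared with user $l$. Define
\[
\gamma\coloneqq\sum_{l=1}^k\mu_l,\qquad \nu_l\coloneqq\gamma-\mu_l .
\]
Each link has its own buffer of size $B\in\{1,2,\dots,\infty\}$, which is initially empty. A qubit that arrives at a full buffer displaces the oldest one there. Each stored qubit is lost to decoherence at rate $\alpha\geq0$. A measurement consumes $n$ stored qubits from distinct links, and it succeeds with probability $q>0$, independently of everything else.

A \emph{policy} decides when to measure, which qubits to use, and whether to discard any. It may be randomized and may use the entire past, including decoherence events, but not the future. We consider no other operations; in particular, qubits cannot be moved between buffers. If $M_\pi(t)$ is the number of measurements that policy $\pi$ makes by time $t$, then the capacity of the switch is
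\[
C^*\coloneqq q\sup_\pi\limsup_{t\to\infty}\frac{E[M_\pi(t)]}{t}.
\]
We write $C$ for the corresponding rate of the immediate policy, which is called Oldest Link Entanglement First in \cite{vardoyan}. When the buffer size needs to be shown, we write $C^*_B$ and $C_B$. Our goal is to bound $C^*/C$.

\section{Bounds for Bipartite Entanglements}\label{sec:bip}
Throughout this section, $n=2$. It is shown in \cite[Sec.~IV]{vardoyan} that
\begin{equation}\label{eq:C}
C=q\,\frac{\sum_l\nu_lw_l}{1+\sum_lw_l},\qquad
w_l\coloneqq\sum_{j=1}^B\prod_{i=1}^j\frac{\mu_l}{\nu_l+i\alpha}.
\end{equation}
The $w_l$ are finite unless $B=\infty$, $\alpha=0$ and some $\mu_l\geq\gamma/2$. Outside that case, we call the system \emph{stable}. We first show that (\ref{eq:C}) can be exceeded, then bound the excess, and last prove that the bound is tight.

\subsection{Two Counterexamples}
Take three links, and consider the policy that treats links $2$ and $3$ as a single link. It never pairs them with each other, it keeps at most $B$ of their qubits in total, and otherwise it measures at once. Its rate is given by (\ref{eq:C}) for two links with rates $\mu_1$ and $\mu_2+\mu_3$.

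\subsubsection{Finite Buffer}
For rates $(4,1,1)$, $B=2$ and $\alpha=0$, the immediate policy has rate $360q/187\approx1.925q$. The merging policy has rate $60q/31\approx1.935q$.

\subsubsection{Infinite Buffer with Decoherence}
Take rates $(1,\epsilon,\epsilon)$, $B=\infty$ and $0<\alpha<1/\sqrt2$. By (\ref{eq:C}), $C/q$ is the root of the decreasing function $x\mapsto\sum_l(\nu_l-x)w_l-x$, and $C/q\leq2\epsilon$. Merging does not change the term of link $1$. At $x=C/q$, it changes the sum of the other terms from
\begin{align*}
&\frac{2\epsilon(1+\epsilon-x)}{1+\epsilon+\alpha}\Big(1+\frac{\epsilon}{1+2\alpha}+O(\epsilon^2)\Big)\\
\text{to}\quad&\frac{2\epsilon(1-x)}{1+\alpha}\Big(1+\frac{2\epsilon}{1+2\alpha}+O(\epsilon^2)\Big).
\end{align*}
The ratio of the second expression to the first is
\[
1+\frac{(1-2\alpha^2)\,\epsilon}{(1+\alpha)(1+2\alpha)}+O(\epsilon^2).
\]
For small $\epsilon$, merging therefore increases the root, and $C^*>C$.

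\subsection{The Upper Bound}
\begin{prop}\label{prop:upper}
Let $n=2$, and let $k$, the link rates, $B$ and $\alpha$ be arbitrary. If the system is stable, then
\[
C^*_B\leq\tfrac54\,C_B.
\]
Further, for every $B\in\{2,3,\dots,\infty\}$, with or without stability,
\[
C^*_B\leq\tfrac54\,C_2.
\]
\end{prop}
The proof reduces the claim to an inequality that involves only two links. We choose the unit of time so that $\gamma=1$.

\subsubsection{Constraints on Every Policy}
Fix a policy and a horizon $t>0$. For $l\neq m$, let $t\,y_{lm}$ be the expected number of measurements in $[0,t]$ that pair a qubit of link $l$ with a qubit of link $m$ that arrived \emph{later}. Set $y_{ll}=0$ and
\[
r\coloneqq\sum_{l,m}y_{lm},\quad
u_l\coloneqq\sum_m(y_{lm}+y_{ml}),\quad
z_l\coloneqq\mu_l-u_l .
\]
Thus $r$ is the measurement rate, and $u_l$ and $z_l$ are the rates of used and unused qubits on link $l$.

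Let $P_l$ be the expected fraction of $[0,t]$ during which buffer $l$ is nonempty. While it is nonempty, it loses qubits at rate at least
\[
\kappa_l\coloneqq\begin{cases}\alpha+\mu_l,&B=1,\\ \alpha,&B\geq2.\end{cases}
\]
Hence $z_l\geq\kappa_lP_l$. Each measurement counted by $y_{lm}$ uses a different arrival on link $m$ that found buffer $l$ nonempty. The policy cannot anticipate arrivals, so $y_{lm}\leq\mu_mP_l$. It follows that
\begin{equation}\label{eq:pair}
\kappa_l\,y_{lm}\leq\mu_mz_l,\qquad l\neq m.
\end{equation}
Since $\sum_lu_l=2r$, we also have, for every link $i$,
\begin{equation}\label{eq:slack}
\nu_i-r=\sum_{l\neq i}z_l+(r-u_i)=\sum_{l\neq i}z_l+\sum_{l,m\neq i}y_{lm}.
\end{equation}
In particular, $u_i\leq r\leq\nu_i$.

\subsubsection{Reduction to a Pair of Links}
Define
\[
g_l\coloneqq\begin{cases}
\dfrac1{\nu_l+\alpha},&B=1,\\[2ex]
\dfrac{1+2\alpha}{(\nu_l+\alpha)(\nu_l+2\alpha)},&B\geq2.
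\end{cases}
\]
Then $g_l\geq1/(1+\alpha)$, and $\mu_lg_l$ is the value of $w_l$ for buffer size $\min(B,2)$. We will prove that
\begin{equation}\label{eq:goal}
S\coloneqq\sum_l\mu_lg_l\,(5\nu_l-4r)\geq4r.
\end{equation}
By (\ref{eq:C}), this says that $4qr\leq5C_{\min(B,2)}$. Because $5\nu_l-4r\geq0$, it remains true when each $\mu_lg_l$ is increased to $w_l$, which gives $4qr\leq5C_B$ in a stable system. The policy and the horizon are arbitrary, so (\ref{eq:goal}) implies both parts of the proposition.

Write $S=\sum_l\nu_l\mu_lg_l+4\sum_i\mu_ig_i(\nu_i-r)$, and let $\omega_{lm}\coloneqq1-\mu_l-\mu_m\geq0$ for $l\neq m$. For the second sum, (\ref{eq:slack}) and then (\ref{eq:pair}) give
\begin{align}
\sum_i\mu_ig_i(\nu_i-r)
&=\sum_{l\neq m}\Big(\mu_mg_mz_l+y_{lm}\sum_{i\neq l,m}\mu_ig_i\Big)\nonumber\\
&\geq\sum_{l\neq m}y_{lm}\Big(\kappa_lg_m+\frac{\omega_{lm}}{1+\alpha}\Big).\label{eq:second}
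\end{align}
For the first sum, define $a_l\coloneqq\max(\mu_l,\nu_l+\alpha)\,g_l$. We claim that
\begin{equation}\label{eq:first}
\nu_l\mu_lg_l\geq a_l\sum_my_{lm}+(a_l-\alpha g_l)\sum_my_{ml}.
\end{equation}
If $\mu_l\geq\nu_l+\alpha$, then the right side is at most $\mu_lg_lu_l$, and $u_l\leq\nu_l$. Otherwise, summing (\ref{eq:pair}) over $m\neq l$ gives $\nu_lz_l\geq\alpha\sum_my_{lm}$. Hence $\nu_l\mu_l\geq\nu_lu_l+\alpha\sum_my_{lm}$, and multiplying by $g_l$ yields (\ref{eq:first}).

From (\ref{eq:second}) and (\ref{eq:first}), $S\geq\sum_{l\neq m}y_{lm}\Phi_{lm}$, where
\begin{equation}\label{eq:Phi}
\Phi_{lm}\coloneqq a_l+a_m+(4\kappa_l-\alpha)g_m+\frac{4\omega_{lm}}{1+\alpha}.
\end{equation}
It remains to show that $\Phi_{lm}\geq4$ for all $l\neq m$.

\subsubsection{The Case $B=1$}
Here $a_l\geq1$, $a_m\geq\mu_mg_m$, and $g_m\geq1/(1+\alpha)\geq\nu_mg_m$. Using $\omega_{lm}=\nu_m-\mu_l$, we obtain
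\begin{align*}
\Phi_{lm}&\geq1+(\mu_m+3\alpha+4\mu_l)g_m+\frac{4(\nu_m-\mu_l)}{1+\alpha}\\
&\geq1+\frac{1-\nu_m+3\alpha+4\nu_m^2}{\nu_m+\alpha}
=4+\frac{(1-2\nu_m)^2}{\nu_m+\alpha}.
\end{align*}

\subsubsection{The Case $B\geq2$}
Let $X\coloneqq\nu_l+2\alpha$, $Y\coloneqq\nu_m+\alpha$ and $c\coloneqq(1+3\alpha)/2$, so that $X+Y=2c+\omega_{lm}$. We use the tangent bound $1/x\geq1/c-(x-c)/c^2$ for $x>0$.

The ratio $(\nu+4\alpha)/(\nu+2\alpha)$ is nonincreasing in $\nu$, and $\nu_m\leq1$. Therefore
\begin{align}
a_m+3\alpha g_m&\geq(\nu_m+4\alpha)g_m\geq\frac{1+4\alpha}{Y}\nonumber\\
&\geq\frac{1+4\alpha}{c}-(1+4\alpha)\frac{Y-c}{c^2}.\label{eq:Y}
\end{align}
The matching estimate for link $l$ is
\begin{equation}\label{eq:X}
a_l\geq\frac{1+2\alpha}{c}-(1+4\alpha)\frac{X-c}{c^2}.
\end{equation}
If $X\geq c$, this follows from $a_l\geq(\nu_l+\alpha)g_l=(1+2\alpha)/X$ and the tangent bound. If $X<c$, note that $\mu_l-(\nu_l+\alpha)=2(c-X)$ and $\nu_l+\alpha<c$. Then
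\[
a_l\geq\frac{1+2\alpha}{X}\cdot\frac{\mu_l}{\nu_l+\alpha}
\geq\frac{1+2\alpha}{c}\Big(1+\frac{2(c-X)}{c}\Big),
\]
and (\ref{eq:X}) follows from $2(1+2\alpha)\geq1+4\alpha$.

Substituting (\ref{eq:Y}) and (\ref{eq:X}) into (\ref{eq:Phi}) yields
\[
\Phi_{lm}\geq4+4\omega_{lm}\Big(\frac1{1+\alpha}-\frac{1+4\alpha}{(1+3\alpha)^2}\Big)\geq4,
\]
since $(1+\alpha)(1+4\alpha)\leq(1+3\alpha)^2$. This completes the proof of Proposition~\ref{prop:upper}.\qed

\subsection{Tightness}
\begin{prop}\label{prop:tight}
Neither inequality in Proposition~\ref{prop:upper} holds for all parameters with a constant smaller than $5/4$.
\end{prop}
\begin{proof}
Let $B=1$ and $\alpha=0$. Take one fast link of rate $1$ and $K$ slow links of rate $1/K$ each. By (\ref{eq:C}),
\begin{equation}\label{eq:exC}
C=q\,\frac{4K-2}{5K-2}.
\end{equation}
Now consider the policy that measures exactly when the fast link and some slow link both hold a qubit. Let state $j\geq0$ mean that $j$ slow qubits and no fast qubit are stored, and let state $-1$ mean that only a fast qubit is stored. This is a birth-death chain with all downward rates equal to $1$. The upward rate is $1$ from state $-1$, and $1-j/K$ from state $j\geq0$. The stationary probability of state $-1$ is thus $1/Z_K$, where
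\begin{equation}\label{eq:exZ}
Z_K\coloneqq1+\sum_{j=0}^K\prod_{i=0}^{j-1}\Big(1-\frac iK\Big).
\end{equation}
Fast qubits are lost only in state $-1$, so the policy has rate $q(1-1/Z_K)$. For fixed $j$, the product in (\ref{eq:exZ}) tends to one as $K\to\infty$. Hence $Z_K\to\infty$ and $C^*/C\to5/4$.

For the second inequality, take two links of rate $1$ and $\alpha=0$. Then $C_2=4q/5$. With unlimited buffers, the number of immediate measurements by time $t$ is the smaller of the two arrival counts, so $C^*_\infty=q$.
\end{proof}
For fixed $K$, both rates in the first example are continuous in $\alpha$. The constant therefore remains sharp if we require $\alpha>0$.

\section{Bounds for $n$-Partite Entanglements}\label{sec:npart}
For $n\geq3$ we have no counterpart of (\ref{eq:C}), so we compare the policies without computing either rate.

\begin{prop}\label{prop:two}
If $\alpha=0$ and $B<\infty$, then $C^*\leq2C$ for all $n$, $k$ and link rates.
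\end{prop}
The proof is in Appendix~\ref{app:two}. Let $\lambda$ be the total rate of all links except the $n-1$ fastest. We imitate an arbitrary policy by a switch that holds nothing back, and we pause the imitation whenever that switch is short of qubits. Shortages accrue at rate at most $\lambda$, and each is repaired in mean time at most $1/\lambda$. The pauses therefore at most double the running time.

This argument fails when $\alpha>0$, because stored qubits decay during a pause. For one memory per link, a different argument applies.

\begin{prop}\label{prop:dec}
If $B=1$, then $C^*\leq37\,C$ for all $n$, $k$, link rates and $\alpha\geq0$.
\end{prop}
The proof is in Appendix~\ref{app:dec}. It sorts the measurements by the ages of their qubits, and uses the fact that an event which is not very likely cannot occur many times on disjoint sets of qubits. We have not optimized the constant.

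Finally, waiting can be worth more for GHZ states than for Bell pairs.

\begin{prop}\label{prop:lower}
Let $B=1$ and $\alpha=0$. Take $n-1$ fast links, each of rate $H\coloneqq\sum_{i=1}^{n-1}1/i$, and $K$ slow links, each of rate $1/K$. Then
\[
\liminf_{n\to\infty}\ \liminf_{K\to\infty}\ \frac{C^*}{C}\geq1+\frac1e .
\]
\end{prop}
The proof is in Appendix~\ref{app:lower}. These systems satisfy the assumptions of both Proposition~\ref{prop:two} and Proposition~\ref{prop:dec}.

\section{Numerical Observations}\label{sec:num}
Table~\ref{tab:ex} evaluates the first example of Proposition~\ref{prop:tight} from (\ref{eq:exC}) and (\ref{eq:exZ}). With five slow links, the waiting policy is slightly worse than the immediate one. With one hundred, it is $16\%$ better. The immediate policy never uses more than one buffer at a time, whereas the waiting policy uses the slow buffers as a common reserve.

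\begin{table}[h]
\centering
\caption{Rates for one fast link and $K$ slow links, with $n=2$, $B=1$, $\alpha=0$ and $q=1$.}
\label{tab:ex}
\begin{tabular}{rccc}
\toprule
$K$ & Immediate & Waiting & Ratio\\
\midrule
5 & 0.783 & 0.778 & 0.994\\
10 & 0.792 & 0.823 & 1.040\\
100 & 0.799 & 0.930 & 1.163\\
1000 & 0.800 & 0.976 & 1.220\\
$\infty$ & 0.800 & 1.000 & 1.250\\
\bottomrule
\end{tabular}
\end{table}

For the systems of Proposition~\ref{prop:lower}, the lower bound (\ref{eq:Tn}) on the gain can be evaluated by conditioning on successive arrivals. It equals $5/4$ for $n=2$ and $2037/1600\approx1.273$ for $n=3$. Hence the constant $5/4$ already fails for tripartite states.

\section{Conclusion}\label{sec:concl}
In this work, we showed that measuring immediately need not achieve the capacity of an entanglement switch once qubits can be lost. For Bell pairs, the worst-case gain from scheduling is exactly $5/4$. The same factor covers the combined gain from scheduling and from enlarging the buffers beyond two qubits. This gives a worst-case guarantee for the diminishing returns observed numerically in \cite{vardoyan}.

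For GHZ states, the worst-case gain over all $n$ lies between $1+1/e$ and $2$ with finite buffers and no decoherence. With one memory per link and arbitrary decoherence, it lies between $1+1/e$ and $37$. We do not know whether $1+1/e$ is the true value, or whether a bound independent of $n$ holds when $B\geq2$ and $\alpha>0$.

\appendices
\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
Number the links so that $\mu_1\geq\dots\geq\mu_k$. Call the first $n-1$ links \emph{fast} and the others \emph{slow}, and let $\lambda\coloneqq\sum_{l\geq n}\mu_l$. Whenever fewer than $n$ buffers are nonempty, the links with empty buffers have total rate at least $\lambda$.

\subsection{Sweeps}
A \emph{sweep} removes one qubit from every nonempty buffer. It is \emph{valid} if at least $n$ buffers are nonempty. Every measurement of the immediate policy is a valid sweep.

\begin{lemma}\label{lem:sweep}
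Fix the arrivals, and let $\alpha=0$. Suppose that a switch does nothing except perform valid sweeps, at times $s_1\leq s_2\leq\cdots$. Then the immediate policy makes its $i$th measurement no later than $s_i$.
\end{lemma}
\begin{proof}
Consider a buffer that holds $x$ qubits. An arrival at this buffer followed by a sweep leaves $\min(x,B-1)$ qubits, while the opposite order leaves $\max(x,1)$. Both operations are nondecreasing in $x$. Hence moving a sweep earlier never reduces the final content of any buffer.

Suppose that the claim first fails at index $i$. Just before the $i$th sweep, both systems have seen the same arrivals and $i-1$ sweeps, and each sweep of the immediate policy came no later than its counterpart. The immediate policy therefore has at least $n$ nonempty buffers without measuring, which is a contradiction.
\end{proof}

\subsection{Imitation with Pauses}
Fix a policy $\pi$ and a horizon $t$. We run $\pi$ on a \emph{virtual} switch whose clock can be stopped, alongside a \emph{sweeping} switch. The sweeping switch receives every real arrival. The virtual switch receives a copy of each arrival that occurs while its clock runs.

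When $\pi$ makes its $i$th measurement, let $N_i$ be the number of nonempty buffers in the sweeping switch. We stop the virtual clock until at least $n$ of those buffers are nonempty, perform a sweep, and restart the clock. By the strong Markov property, the virtual switch sees Poisson arrivals with the original rates. Given the past, the $i$th pause has mean at most $(n-N_i)^+/\lambda$.

Fix a link $l$. Let $x$ and $x'$ be its contents in the sweeping and virtual switches. Let $c_l$ count the measurements of $\pi$ at whose start $x\geq1$, and let $c_l'$ count those that use link $l$. We treat a measurement, its pause and its sweep as one step, and claim that between steps
\begin{equation}\label{eq:inv}
c_l\geq c_l',\qquad c_l+x\geq c_l'+x'.
\end{equation}
This holds initially, and it is preserved by each kind of event:
\begin{itemize}
\item A discard by $\pi$ only lowers $x'$.
\item A common arrival either raises $x$ by one or finds $x=B$. In the latter case, the second inequality follows from the first.
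\item A measurement step leaves $c_l'+x'$ unchanged and does not lower $c_l+x$. If $x\geq1$ at its start, then $c_l$ rises by one. If $x=0$, then $c_l\geq c_l'+x'$ at its start, and the right side bounds the new value of $c_l'$.
\end{itemize}

Let $M\coloneqq M_\pi(t)$, with $t$ measured on the virtual clock. Let $F_i\leq n-1$ be the number of fast links among the $N_i$ nonempty buffers. By (\ref{eq:inv}),
\begin{align*}
\sum_{i=1}^M(n-N_i)^+\leq\sum_{i=1}^M(n-F_i)
&=nM-\sum_{l<n}c_l\\
&\leq nM-\sum_{l<n}c_l'.
\end{align*}
The last expression is the number of slow qubits that $\pi$ has measured, whose mean is at most $\lambda t$. Let $\Theta$ be the real time at which the virtual run of length $t$ ends, including all its pauses. Then $\Theta$ is a stopping time, and $E[\Theta]\leq t+\lambda t/\lambda=2t$.

Let $G(s)$ be the number of measurements that the immediate policy makes by real time $s$, and let $\boldsymbol{Q}(s)$ be its state. Lemma~\ref{lem:sweep} gives $G(\Theta)\geq M$. The chain $\boldsymbol{Q}$ is finite, and arrivals at empty buffers can lead it from any state to the empty state. Its Poisson equation therefore has a solution $h$, for which $G(s)+h(\boldsymbol{Q}(s))-sC/q$ is a martingale. By optional stopping at $\min(\Theta,s)$ and monotone convergence,
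\[
E[M_\pi(t)]\leq E[G(\Theta)]\leq2tC/q+2\max|h| .
\]
Dividing by $t$ and letting $t\to\infty$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}
Give each link an independent Poisson clock of rate $\alpha$, whose rings destroy the qubit stored on that link. Extend these clocks and the arrival processes to negative times. A qubit is \emph{alive} from its arrival until, but not including, the next arrival or ring on its link. This notion does not depend on the policy, and each link has at most one living qubit. Since $B=1$, every measurement uses $n$ living qubits.

An \emph{$m$-cluster} in a time interval $I$ is a set of $m$ qubits that arrive during $I$ and are all alive at some common instant of $I$.

\subsection{Disjoint Clusters}
We use the following form of the van den Berg--Kesten inequality \cite{bk}. Let $\mathcal E$ be an increasing event on finitely many independent Bernoulli variables. Call a set of variables a witness if they all equal one and this forces $\mathcal E$. Then the probability that there are $j$ pairwise disjoint witnesses is at most $P(\mathcal E)^j$.

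\begin{lemma}\label{lem:bk}
Let $m\geq1$, and suppose that a bounded interval $I$ contains an $m$-cluster with probability $p<1$. Then the maximum number of pairwise disjoint $m$-clusters in $I$ has mean at most $p/(1-p)$.
\end{lemma}
\begin{proof}
Divide $I$ into $N$ equal cells. For each link and cell, take the indicator of at least one arrival and the indicator of no ring. All these variables are independent. Let $\mathcal E_N$ be the event that, for some cell $c$, there are $m$ links $l$ that each have an arrival in a cell $c_l\leq c$ and no ring in cells $c_l,\dots,c$. This event is increasing. On $\mathcal E_N$, the latest qubits of these links form a cluster at the end of cell $c$, so $P(\mathcal E_N)\leq p$.

Suppose that $I$ contains $j$ disjoint $m$-clusters. Attach to each member of a cluster the closed interval from its own arrival to the arrival of the youngest member. The qubit is alive throughout this interval. Hence, almost surely, the interval contains no ring of its link, and intervals on the same link are disjoint. For all large $N$, the cells that meet these intervals then supply $j$ disjoint witnesses for $\mathcal E_N$. By Fatou's lemma and the inequality above, the probability of $j$ disjoint clusters is at most $p^j$. Summing over $j\geq1$ proves the lemma.
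\end{proof}

\subsection{Choice of Windows}
Let $T$ be the first time at which $(0,T]$ contains an $n$-cluster. The immediate policy makes its first measurement at $T$, and this empties the switch. Hence $C=q/E[T]$.

The variable $T$ is finite and has a continuous distribution, so we may choose $s>0$ with $P(T\leq2s)=2/5$. Disjoint intervals of length $2s$ contain $n$-clusters independently, each with probability $2/5$. Thus $E[T]\leq5s$, and
\begin{equation}\label{eq:Clow}
C\geq\frac q{5s}.
\end{equation}

Define the windows $W_j\coloneqq((j-1)s,js]$. Let $Y_j$ be the number of qubits that arrive in $W_j$ and are still alive at the end of $W_{j+1}$. This is a sum of independent Bernoulli variables, one per link. Its mean $\eta$ does not depend on $j$, and its variance is at most $\eta$. Set $d\coloneqq\lfloor\eta/3\rfloor$. By Cantelli's inequality and $(\eta/3+2)^2\geq8\eta/3$,
\begin{equation}\label{eq:cantelli}
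P(Y_j\leq2d-2)\leq\frac{\eta}{\eta+(\eta/3+2)^2}\leq\frac3{11}.
\end{equation}

\subsection{Counting the Measurements}
Fix any policy. Call a qubit measured in $W_j$ \emph{fresh} if it arrived in $W_j$, \emph{recent} if it arrived in $W_{j-1}$, and \emph{old} otherwise. We divide the measurements in $W_1,\dots,W_J$ into three types.

\subsubsection{More Than $d$ Old Qubits}
An old qubit has survived the whole window after the one in which it arrived, so it is counted by one of $Y_1,\dots,Y_J$. Each qubit is used at most once. The expected number of measurements of this type is therefore at most $J\eta/(d+1)\leq3J$.

\subsubsection{At Most $d$ Old and at Least $d$ Recent Qubits}
List the measurements of this type in $W_j$ in order of time, and group them into consecutive pairs, with at most one left over. From each pair, take the fresh and recent qubits of the earlier measurement and the recent qubits of the later one. There are at least $(n-d)+d=n$ of them.

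The recent qubits of the later measurement arrived before $W_j$, so they are alive at the time of the earlier measurement. Each pair thus yields an $n$-cluster in $W_{j-1}\cup W_j$, and different pairs yield disjoint clusters. By Lemma~\ref{lem:bk} with $p=2/5$, the expected number of measurements of this type in $W_j$ is at most $1+2\cdot\frac23=\frac73$.

\subsubsection{At Most $d$ Old and at Most $d-1$ Recent Qubits}
This type occurs only if $d\geq1$. Each such measurement uses at least $m\coloneqq n-2d+1$ fresh qubits. Let $p$ be the probability that $W_j$ contains an $m$-cluster, where this event is taken to be certain if $m\leq0$.

The qubits counted by $Y_{j-1}$ are alive throughout $W_j$. If $Y_{j-1}\geq2d-1$, they extend an $m$-cluster in $W_j$ to an $n$-cluster in $W_{j-1}\cup W_j$. Hence, by (\ref{eq:cantelli}),
\[
p\leq\frac25+\frac3{11}=\frac{37}{55}.
\]
In particular, $m\geq1$. By Lemma~\ref{lem:bk}, the expected number of measurements of this type in $W_j$ is at most $37/18$.

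Adding the three types gives at most $(3+\frac73+\frac{37}{18})J=\frac{133}{18}J$ measurements in expectation by time $Js$. Together with (\ref{eq:Clow}), this yields
\[
C^*\leq\frac{133\,q}{18\,s}\leq\frac{665}{18}\,C<37\,C,
\]
which completes the proof.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
The slow links together form a Poisson process $A(\cdot)$ of rate one. Denote its points by $A_1<A_2<\cdots$, and set $A_0=0$. The time needed to fill all fast buffers from empty is the maximum of $n-1$ independent exponential variables of rate $H$, and so it has mean one.

\subsection{The Waiting Policy}
Fix $n$ and $t$. Consider the policy that measures all $n-1$ fast qubits together with one slow qubit whenever it can, makes no other measurements, and empties the switch at every multiple of $t$.

Suppose first that slow qubits are never displaced and that the switch is never emptied. The $i$th measurement then occurs at time $D_i=\max(D_{i-1}+\tau_i,A_i)$, where $D_0=0$ and $\tau_i$ is the time needed to refill the fast buffers after $D_{i-1}$. The $\tau_i$ are independent and identically distributed with mean one, and
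\[
D_i=\max_{0\leq j\leq i}\,(A_j+\tau_{j+1}+\dots+\tau_i).
\]
The strong law of large numbers gives $D_i/i\to1$ almost surely. If $L(t)$ is the number of indices $i\geq1$ with $D_i\leq t$, then Fatou's lemma gives $\liminf_{t\to\infty}E[L(t)]/t\geq1$.

The actual policy makes $L(t)$ measurements in $[0,t]$ unless some slow link has two arrivals in that interval. For fixed $t$, the probability of this event tends to zero as $K\to\infty$. Hence $\liminf_{K\to\infty}C^*\geq qE[L(t)]/t$ for every $t$, and so $\liminf_{K\to\infty}C^*\geq q$.

\subsection{The Immediate Policy}
Let $U(x)$ be the number of fast links with no arrival by time $x$. The first measurement cannot occur before
\[
T_n\coloneqq\inf\{x:A(x)>U(x)\},
\]
whose distribution does not depend on $K$. Each measurement of the immediate policy empties the switch, so $C\leq q/E[T_n]$. Therefore
\begin{equation}\label{eq:Tn}
\liminf_{K\to\infty}\frac{C^*}{C}\geq E[T_n].
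\end{equation}

Fix $0<x<1$. Since $H\leq1+\ln(n-1)$, the binomial variable $U(x)$ has mean at least $(n-1)^{1-x}/e$. It therefore tends to infinity in probability as $n\to\infty$, and
\[
P(T_n\leq x)=P(A(x)>U(x))\to0.
\]
Also $T_n\geq A_1$. It follows that
\[
E[T_n]\geq E[\max(x,A_1)]-xP(T_n\leq x)\longrightarrow x+e^{-x}.
\]
Letting $x\uparrow1$ completes the proof.\qed

\end{document}
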